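# A Short Proof of Chang's Criterion for Energy Shaping of Mechanical Systems with Underactuation Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang characterized the smooth mechanical systems with one degree of underactuation to which interconnection and damping assignment passivity-based control (IDA-PBC) can assign, near an equilibrium, an energy with a non-degenerate minimum. They are the systems whose linearization is controllable or has an oscillatory uncontrollable part. The closed loop is locally exponentially stable exactly in the controllable case. A short, self-contained proof of this theorem is given. The feedback is constructed directly from the energy integral of a motion with one degree of freedom, and the IDA-PBC structure, gyroscopic force included, then follows from conservation of energy. The proof does not derive the matching partial differential equations, and it uses no integrability theorem, tensor extension or pole placement. Chang's companion theorem for linear systems with any degree of underactuation is not needed, but it is also proved.

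## 1. Introduction

A mechanical system is stable at a strict minimum of its energy. The energy shaping method exploits this fact by seeking a feedback under which an unstable system becomes a new mechanical system, whose energy is minimal at the equilibrium of interest. When there are fewer actuators than degrees of freedom, such a feedback need not exist. Its existence is usually studied through partial differential equations (PDEs) for the new energy, known as the matching conditions.

An example shows how one can proceed without them. Consider the unstable system
$$\ddot q^1=q^1-q^2,\qquad \ddot q^2=-q^1+u,$$
taken from [1]. In the coordinates $x=q^1$, $y=q^2-2q^1$ it reads
$$\ddot x=-x-y,\qquad \ddot y=x+2y+u.$$
If $y$ were frozen, the first equation would be an oscillator with energy $E=\frac12\dot x^2+\frac12x^2+xy$. Hence $\dot E$ must be a multiple of $\dot y$, and indeed $\dot E=x\dot y$. The positive definite function $\widehat H=E+\frac12\dot y^2+y^2$ therefore has derivative $\dot y\,(x+\ddot y+2y)$. Since $u$ controls $\ddot y$, we can make this derivative vanish, and then add damping. We shall see that this computation works for every system with underactuation degree one that can be shaped at all.

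We recall the earlier work. Total energy shaping was developed in Lagrangian form in [4] and in Hamiltonian form, as IDA-PBC, in [5]. For underactuation degree one, the matching conditions were solved under structural assumptions in [6], and studied geometrically, with possibly indefinite closed-loop metrics, in [7]. The necessary and sufficient conditions considered here are due to Chang. He proved them for controlled Lagrangians in [2] and for IDA-PBC in [1]; see also [3] for the linear case.

The closest later work is by Grillo, Salomone and Zuccalli. They identified Chang's method with the Lyapunov constraint based method [8], rederived his criterion for two degrees of freedom [9], and solved the matching conditions by quadratures for underactuation degree one [10]. The Hamiltonian used below is of the kind found in [10], and we do not claim it as new. We reach it through two other known ideas. One is the energy integral of the motion under a virtual holonomic constraint [11, 12]. The other is the cancellation step of feedback passivation [13].

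The contribution of this paper is a short proof of the whole criterion, resting on three simplifications. First, the feedback is found before the gyroscopic force, which is then just the remaining term in the closed loop. Second, the linear design problem used in [1] is replaced by the choice of one vector. Third, necessity and exponential stability both follow from one observation: the uncontrollable modes of the plant correspond to the undamped modes of the closed loop.

## 2. Main Results

We fix notation and prove three lemmas, valid for any degree of underactuation. We then prove the linear and nonlinear criteria, which are Theorems 1 and 2 of [1]. The main theorem is Theorem 2, and its proof does not use Theorem 1. A comparison with the earlier proofs and an example follow.

### 2.1. Notation

All data are smooth. Consider the controlled Hamiltonian system
$$\dot q=M^{-1}p,\qquad \dot p=-\partial_qH+G(q)u,\qquad H=\tfrac12p^TM^{-1}(q)p+V(q), \tag{1}$$
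where $q,p\in\mathbb R^n$, $u\in\mathbb R^m$, $M=M^T\succ0$ and $\operatorname{rank}G=m$. Its degree of underactuation is $n-m$. The origin is assumed to be an equilibrium, that is, $\partial_qV(0)=0$. If $S$ denotes the Hessian of $V$ at $0$, the linearization of (1) is
$$\Sigma^\ell:\qquad M(0)\ddot q+Sq=G(0)u.$$

The *uncontrollable part* of $\Sigma^\ell$ is the dynamics induced on the quotient of the state space by the reachable subspace. It is *oscillatory* if its matrix is diagonalizable over $\mathbb C$ with non-zero, purely imaginary eigenvalues. We call a real vector $w\ne0$ a *hidden mode* with eigenvalue $\lambda$ if
$$G(0)^Tw=0,\qquad Sw=\lambda M(0)w.$$

Only two facts from control theory are used:

- The reachable subspace of $\dot\zeta=\mathcal A\zeta+\mathcal Bu$ is spanned by the columns of the matrices $\mathcal A^k\mathcal B$, $k\ge0$ (Kalman).
- An equilibrium of a smooth vector field is locally exponentially stable if and only if all eigenvalues of its linearization have negative real part [15, Chapter 4].

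The first lemma is the familiar Hautus test in second-order form.

**Lemma 1.** *The system $\Sigma^\ell$ is controllable if and only if it has no hidden mode. If it is not controllable, its uncontrollable part is oscillatory if and only if every hidden mode has $\lambda>0$.*

*Proof.* Write $\Sigma^\ell$ as $\ddot q=-Aq+Bu$, with $A=M(0)^{-1}S$ and $B=M(0)^{-1}G(0)$. In the variables $(q,\dot q)$ the reachable subspace is $\mathcal W\times\mathcal W$, where $\mathcal W=\sum_{k\ge0}\operatorname{im}A^kB$. The matrix $A$ is self-adjoint for the inner product $M(0)$. Hence the orthogonal complement of $\mathcal W$ for this inner product is
$$\mathcal N=\{w: G(0)^TA^kw=0\text{ for all }k\ge0\}.$$
This subspace is $A$-invariant, so it has a basis of eigenvectors. The eigenvectors in $\mathcal N$ are exactly the hidden modes. The uncontrollable part is $\ddot q=-Aq$ on $\mathcal N$, which is a direct sum of scalar equations $\ddot\eta=-\lambda\eta$. Each of these is oscillatory if and only if $\lambda>0$. ∎

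### 2.2. The IDA-PBC Form

By a *shaped energy* we mean a function
$$\widehat H=\tfrac12p^T\widehat M^{-1}(q)p+\widehat V(q),$$
where $\widehat M=\widehat M^T\succ0$, $\partial_q\widehat V(0)=0$, and the Hessian $\widehat S$ of $\widehat V$ at $0$ is positive definite. Thus $\widehat H$ has a non-degenerate minimum at the origin. Put $\xi=\partial_p\widehat H=\widehat M^{-1}p$. The closed loop required in [1] is
$$\dot q=M^{-1}\widehat M\xi,\qquad \dot p=-\widehat MM^{-1}\partial_q\widehat H-GK_{\rm d}G^T\xi+C(\xi,\xi,\cdot). \tag{2}$$
Here $\widehat H$ is a shaped energy and $K_{\rm d}(q)$ is symmetric and positive definite. The last term has components $C_{ijk}(q)\xi^i\xi^j$, with summation over repeated indices, and the tensor $C$ is *gyroscopic*:
$$C_{ijk}=C_{jik},\qquad C_{ijk}+C_{jki}+C_{kij}=0. \tag{3}$$
Along (2) we have $d\widehat H/dt=-\xi^TGK_{\rm d}G^T\xi\le0$, so the origin is Lyapunov stable. As in [1], the nonlinear problem is local: all objects need only be defined for $q$ near $0$.

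Call a scalar or vector function of $(q,p)$ *even* if it is a polynomial in $p$ with terms of degrees $0$ and $2$ only, and with coefficients smooth in $q$. The next lemma is in substance a special case of the equivalence in [8], but it has a direct proof.

**Lemma 2.** *Suppose that an even feedback $u_0$ makes a shaped energy $\widehat H$ a first integral of (1). Then, for every $K_{\rm d}$, the feedback $u=u_0-K_{\rm d}G^T\xi$ transforms (1) to the form (2).*

*Proof.* Let $\Gamma=-\partial_qH+Gu_0+\widehat MM^{-1}\partial_q\widehat H$. Under $u_0$ the system is
$$\dot q=M^{-1}\widehat M\xi,\qquad \dot p=-\widehat MM^{-1}\partial_q\widehat H+\Gamma .$$
Since $\Gamma$ is even, we can write $\Gamma_k=\gamma_k(q)+C_{ijk}(q)\xi^i\xi^j$ with $C_{ijk}=C_{jik}$. Then
$$0=\frac{d\widehat H}{dt}=\xi^T\Gamma=\gamma_k\xi^k+C_{ijk}\xi^i\xi^j\xi^k\qquad\text{for all }\xi .$$
The linear terms give $\gamma=0$ and the cubic terms give (3). Adding $-K_{\rm d}G^T\xi$ to the control yields (2). ∎

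**Lemma 3.** *Suppose that some feedback transforms (1) to the form (2). Then every hidden mode has $\lambda>0$. Moreover, the origin of (2) is locally exponentially stable if and only if there is no hidden mode.*

*Proof.* Comparing (1) and (2) at $p=0$ gives
$$\partial_qV-\widehat MM^{-1}\partial_q\widehat V=G\,u(q,0).$$
Since $G$ has rank $m$, the function $u(q,0)$ is smooth and vanishes at $q=0$. From now on all matrices are evaluated at $q=0$. Differentiating there, we obtain
$$\operatorname{im}\big(S-\widehat MM^{-1}\widehat S\big)\subset\operatorname{im}G. \tag{4}$$
The linearization of (2), multiplied by $M\widehat M^{-1}$, is
$$T\ddot q+R\dot q+\widehat Sq=0, \tag{5}$$
where $T=M\widehat M^{-1}M\succ0$ and $R=M\widehat M^{-1}GK_{\rm d}G^T\widehat M^{-1}M\succeq0$.

Let $w$ and $r$ be related by $\widehat Mw=Mr$. Then $Mw=Tr$, and $G^Tw=0$ if and only if $Rr=0$. In that case (4) gives $Sw=\widehat SM^{-1}\widehat Mw=\widehat Sr$. Therefore $w$ is a hidden mode with eigenvalue $\lambda$ if and only if
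$$r\neq0,\qquad Rr=0,\qquad \widehat Sr=\lambda Tr. \tag{6}$$
If (6) holds, then $\lambda=r^T\widehat Sr/r^TTr>0$, and $r\cos(\sqrt\lambda\,t)$ is a solution of (5) that does not decay. So (2) is not exponentially stable.

Conversely, suppose that (2) is not exponentially stable. Then (5) has a solution $re^{st}$ with $0\ne r\in\mathbb C^n$ and $\operatorname{Re}s\ge0$, and
$$(r^*Tr)s^2+(r^*Rr)s+r^*\widehat Sr=0 .$$
A quadratic with three positive coefficients has no root with $\operatorname{Re}s\ge0$. Hence $r^*Rr=0$, so $Rr=0$ and $\lambda=-s^2$ is real. The real or the imaginary part of $r$ then satisfies (6). ∎

### 2.3. Criteria for Energy Shaping

By Lemmas 1 and 3, the "only if" part of the first assertion and the whole stability assertion of each theorem below are already proved. It remains to construct a feedback, assuming that every hidden mode, if there is any, has $\lambda>0$.

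#### 2.3.1. Linear Systems

**Theorem 1 (Chang).** *Let $M$ and $G$ be constant, let $V=\frac12q^TSq$, and let $m$ be arbitrary. A linear feedback transforming (1) to the form (2), with $\widehat M$ and $K_{\rm d}$ constant, $\widehat V=\frac12q^T\widehat Sq$ and $C=0$, exists if and only if (1) is controllable or has an oscillatory uncontrollable part. Any such closed loop is exponentially stable if and only if (1) is controllable.*

*Proof.* We choose the closed-loop eigenvectors, in the spirit of [14]. Let $\mathcal L$ be the span of all vectors $r$ such that $(S-\lambda M)r\in\operatorname{im}G$ for some $\lambda>0$. In the notation of Lemma 1, the hypothesis gives $\mathcal N\subset\mathcal L$. For every $u$ and all large $\lambda$, the subspace $\mathcal L$ also contains
$$(\lambda I-A)^{-1}Bu=\sum_{k\ge0}\lambda^{-k-1}A^kBu,$$
so it contains each coefficient $A^kBu$. Hence $\mathcal L\supset\mathcal W+\mathcal N=\mathbb R^n$.

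Take a basis of such vectors $r$ as the columns of a matrix $P$, and let $\Lambda\succ0$ be the diagonal matrix of the corresponding numbers $\lambda$. The columns of $SP-MP\Lambda$ lie in $\operatorname{im}G$, so $S+GK_0=MP\Lambda P^{-1}$ for some $K_0$. As in [1], set
$$\widehat M=MPP^TM,\qquad \widehat S=P^{-T}\Lambda P^{-1}.$$
Both are symmetric and positive definite, and $\widehat MM^{-1}\widehat S=S+GK_0$. The feedback $u=-K_0q-K_{\rm d}G^T\xi$ gives (2). ∎

#### 2.3.2. Nonlinear Systems with Underactuation Degree One

**Theorem 2 (Chang).** *Let $n-m=1$. A feedback transforming (1) to the form (2) near the origin exists if and only if $\Sigma^\ell$ is controllable or has an oscillatory uncontrollable part. Any such closed loop is locally exponentially stable if and only if $\Sigma^\ell$ is controllable.*

*Proof.* By Lemma 2, it is enough to find a shaped energy and an even feedback that conserves it.

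*Step 1: coordinates.* Near $q=0$, let $w(q)$ be a smooth vector field spanning the line $\ker G(q)^T$. There is a constant vector $v$ with
$$w(0)^TM(0)v=1,\qquad \sigma:=w(0)^TSv>0. \tag{7}$$
Indeed, if $M(0)w(0)$ and $Sw(0)$ are linearly independent, both numbers can be prescribed at will. Otherwise $w(0)$ is a hidden mode, and the first equation implies $\sigma=\lambda>0$. After dividing $w$ by $w^TMv$, we may assume that $w^TMv=1$ near $0$.

Complete $v$ to a basis of $\mathbb R^n$, and let $(x,y)\in\mathbb R\times\mathbb R^{m}$ be the coordinates of $q$ in this basis, with $x$ along $v$. We work in a small box around $q=0$. Regard $\dot x$ and $\dot y$ as linear functions of $p$ through $\dot q=M^{-1}p$, and put $z=w^Tp$. If $\dot y=0$, then $p=\dot x\,Mv$, so
$$\dot y=0\quad\Longrightarrow\quad \dot x=z\ \text{ and }\ p=z\,Mv. \tag{8}$$
In particular, $(z,\dot y)$ are linear coordinates for $p$, depending smoothly on $q$.

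Differentiate $z$ and $\dot y$ along (1). Since $w^TG=0$, the result has the form
$$\dot z=Q(q,p)-f(q),\qquad \ddot y=h(q,p)+L(q)u, \tag{9}$$
where $f=w^T\partial_qV$, the function $Q$ is a quadratic form in $p$, and $h$ is even. The vector $Lu$ is the value of $\dot y$ at $p=Gu$, and there $z=0$. So $Lu=0$ implies $Gu=0$ by (8), and the $m\times m$ matrix $L$ is invertible.

*Step 2: the energy for frozen $y$.* Put $a(q)=Q(q,Mv)$. By (8) and (9), wherever $\dot y=0$ we have $\dot x=z$ and $\dot z=az^2-f$. Define
$$\rho=\exp\Big(-2\int_0^xa(\tau,y)\,d\tau\Big),\qquad U=\int_0^x(\rho f)(\tau,y)\,d\tau,\qquad E=\tfrac12\rho z^2+U. \tag{10}$$
By (9), the derivative $\dot E$ does not involve $u$, and it is a polynomial in $p$ with terms of degrees $1$ and $3$ only. Wherever $\dot y=0$,
$$\dot E=-a\rho z^3+\rho z(az^2-f)+\rho fz=0 .$$
Thus, when $\dot E$ is written as a polynomial in $(z,\dot y)$, each monomial contains a component of $\dot y$. Taking one such factor out of each monomial gives
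$$\dot E=\dot y^TF(q,p)\qquad\text{with $F$ even.}$$

*Step 3: the feedback.* For a constant $k$, let
$$\widehat H=E+\tfrac12|\dot y|^2+\tfrac k2|y|^2,\qquad u_0=-L^{-1}(h+F+ky). \tag{11}$$
The feedback $u_0$ is even, and under it
$$\frac{d\widehat H}{dt}=\dot y^T(F+\ddot y+ky)=0 .$$

Finally, we check that $\widehat H$ is a shaped energy. Its kinetic part $\frac12(\rho z^2+|\dot y|^2)$ is positive definite in $p$. Its potential is $\widehat V=U+\frac k2|y|^2$. We have $U(0,y)=0$ and $\partial_xU=\rho f$, with $\rho(0)=1$, $f(0)=0$ and $\partial_xf(0)=w(0)^TSv=\sigma$. So $0$ is a critical point of $\widehat V$, and the Hessian there in the coordinates $(x,y)$ is
$$\begin{bmatrix}\sigma&c^T\\ c&kI\end{bmatrix},\qquad c=\partial_yf(0).$$
It is positive definite as soon as $k>|c|^2/\sigma$. ∎

### 2.4. Comparison with the Earlier Proofs

The construction in [1] has three main ingredients, and each is replaced here by an elementary step.

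1. In [1] the matching conditions are derived and the gyroscopic tensor is eliminated from them. It is afterwards rebuilt by an extension lemma for three-tensors. Here it is the remainder $\Gamma$ of Lemma 2.
2. In [1] the initial data for the PDEs come from Theorem 1. That theorem is obtained by pole placement, with the complete argument referred to [2, 3], and it also supplies necessity and exponential stability. Here the choice (7) and Lemmas 1 and 3 do this work.
3. In [1] the actuation is put in coordinate form and the PDEs are solved by appeal to the Frobenius theorem. Here the configuration coordinates are linear, and only the two integrals in (10) occur.

The quadratures of [10] already remove the need for an existence theorem for PDEs. The splitting of the kinetic energy in (11), the term $\frac k2|y|^2$ and the Hessian test also have counterparts there. That approach, however, starts from the reduced matching conditions, rewrites them using projections onto complementary subbundles, and relies on [1, 8] to pass from a solution to a controller. In the present proof, the one-line identity for $\dot E$ and Lemma 2 take the place of these steps.

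### 2.5. Inverted Pendulum on a Cart

Let $q=(\theta,s)$, where $\theta$ is the angle from the upright position and $s$ is the position of the cart. With unit masses and length,
$$M=\begin{bmatrix}1&\cos\theta\\ \cos\theta&2\end{bmatrix},\qquad V=g\cos\theta,\qquad G=\begin{bmatrix}0\\1\end{bmatrix}.$$
The kernel of $G^T$ is spanned by $e_1=(1,0)^T$. Since $Se_1=(-g,0)^T$ and $M(0)e_1=(1,1)^T$ are independent, there is no hidden mode.

Fix $\kappa>1$, put $\mu=1-\kappa\cos\theta$, and take $v=(1,-\kappa)^T$ and $w=e_1/\mu$. Then (7) holds with $\sigma=g/(\kappa-1)$. We may use $x=\theta$ and $y=s+\kappa\theta$. The unactuated equation $\ddot\theta+\ddot s\cos\theta=g\sin\theta$ gives
$$z=\dot\theta+\frac{\cos\theta}{\mu}\,\dot y,\qquad \dot z=\frac{g\sin\theta}{\mu}-\frac{\sin\theta}{\mu^2}\,\dot\theta\dot y .$$
Hence $a=0$, $\rho=1$ and $c=0$, and for any $k>0$ the construction yields
$$\widehat H=\frac12z^2+\frac12\dot y^2+\frac g\kappa\ln\frac{\kappa-1}{\kappa\cos\theta-1}+\frac k2y^2,\qquad F=\frac{\sin\theta}{\mu^2}\big(g\cos\theta-z\dot\theta\big).$$
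The feedback (11), with the damping of Lemma 2, produces the form (2) on the whole strip $|\theta|<\arccos(1/\kappa)$. The upright equilibrium is locally exponentially stable by Theorem 2.

## 3. Conclusions and Future Work

We have reproved Chang's criteria for Lyapunov and exponential stabilization by IDA-PBC, locally for nonlinear systems with underactuation degree one, and for linear systems with any degree of underactuation. Lemmas 1–3 hold for every degree of underactuation. The nonlinear construction depends on the degree being one, because the motion with $y$ frozen then has one degree of freedom and always admits the local energy integral (10). For higher degrees, it would be useful to know when $y$ can be chosen so that this motion still has a positive definite energy integral.
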